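# Design-free distributed iterations for unknown regular systems of equations: global convergence and asymptotically optimal accuracy

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider $n$ processors that must solve an unknown real system $f(\mathbf x)=0$, each controlling one variable and observing one noisy residual. We show that a single linear iteration, with two storage variables per processor and weights independent of $f$ and $n$, converges almost surely from every initial condition. Its running average attains the optimal centralized asymptotic accuracy. The result holds for martingale-difference noise with bounded fourth moments and for two classes of $C^2$ systems. In the first, which includes all nonsingular linear systems, the Jacobian and its inverse are bounded and the second derivative is $O(1/\|\mathbf x\|)$. In the second, the system satisfies the Poincaré–Miranda sign conditions on a box and has a nonsingular Jacobian at each solution; here the weights are randomized and the iterates are clipped to the box. The key step is a proof that one periodic memoryless iteration converges for every matrix in a given compact set of nonsingular real matrices. The results are asymptotic, and the period must in general grow exponentially with $n$.

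KEY WORDS: distributed algorithms; decentralized control theory; relaxation methods; stochastic approximation; ensemble control

## 1. INTRODUCTION AND PROBLEM FORMULATION

Relaxation solves a system of equations by moving each variable in proportion to the residual of one equation. Its classical convergence theory depends on structure. Gain sequences that serve a whole class of matrices are known for definite and symmetric indefinite systems [2, 3]. Constant diagonal gains can be fitted to a given matrix if it has a nested sequence of nonzero principal minors [4]. When the residuals are noisy, averaging the iterates gives optimal asymptotic accuracy, provided that the Jacobian satisfies a Hurwitz condition [5].

Drawing on decentralized control, Roy, Wan, Saberi and Xue [1] removed the structural assumptions for linear systems with exact residuals. They proved that one storage variable per processor suffices to solve $G\mathbf x=\mathbf b$ for any nonsingular $G$. Their weights, however, are computed from $G$. As they point out, this generally requires a central processor before the iteration begins, and they obtain common weights only for special classes of matrices. The limitation is significant, because a processor that knows $G$ could invert it.

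Here, we show that the design step can be eliminated. One weight sequence, fixed in advance, (i) solves every nonsingular real linear system, (ii) converges globally for broad classes of nonlinear systems, including systems with many solutions, and (iii) is asymptotically as accurate in noise as a centralized estimator that knows the Jacobian. No Hurwitz, monotonicity or connectivity condition is imposed, and any proper principal minors of the Jacobian, including its diagonal entries, may vanish.

Formally, processors $1,\dots,n$ seek a solution of

$$f(\mathbf x)=0,\qquad \mathbf x\in\mathbb R^n. \tag{1}$$

Processor $i$ has a scalar **status** $x_i[k]$ and a vector $\mathbf z_i[k]$ of **storage variables**. At time $k$ it observes only the **residual** $r_i[k]=f_i(\mathbf x[k])+\xi_i[k]$, and it updates

$$\begin{aligned}x_i[k+1]&=x_i[k]+d_i[k]\,r_i[k]+\mathbf a_i[k]^T\mathbf z_i[k],\\ \mathbf z_i[k+1]&=\Theta_i[k]\,\mathbf z_i[k]+\mathbf v_i[k]\,r_i[k].\end{aligned}\tag{2}$$

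This is a time-varying form of the architecture in [1]. We call (2) **design-free** if the weights of processor $i$ depend only on $i$, on $k$, and possibly on private random draws that are independent of the past. The noise is assumed to satisfy

$$E(\boldsymbol\xi[k]\mid\mathcal F_k)=0,\qquad \sup_k E\|\boldsymbol\xi[k]\|^4<\infty, \tag{3}$$

where $\mathcal F_k$ records everything before the measurement at time $k$. Norms are Euclidean norms and their induced operator norms. We consider two types of systems.

- **Type I.** The map $f$ is $C^2$ on $\mathbb R^n$, and $\|f'(\mathbf x)\|$, $\|f'(\mathbf x)^{-1}\|$ and $(1+\|\mathbf x\|)\|f''(\mathbf x)\|$ are bounded. By Hadamard's theorem [6], $f$ is a diffeomorphism of $\mathbb R^n$. The **linear systems** $f(\mathbf x)=G\mathbf x-\mathbf b$, with $G$ real and nonsingular, are of this type.
- **Type II.** The map $f$ is $C^2$ near a compact box $\mathcal X$. Each $f_i$ is positive on one of the two faces normal to the $i$th axis and negative on the other, and $f'$ is nonsingular at every solution in $\mathcal X$. Here $\mathbf x[0]\in\mathcal X$, and each processor clips its status to its own interval after every update.

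The Poincaré–Miranda theorem [7] states that a continuous map with these sign conditions has a zero in the box. Type II includes every fixed-point problem for a $C^2$ map of a box into its interior whose fixed points are nondegenerate.

Two comments on the model are in order. First, the processors need labels and a common clock, but they know neither $n$ nor any bound on $f$ or on the noise. Second, time variation is unavoidable. For a stationary iteration and $f(x)=gx$, the characteristic polynomial of the state matrix, evaluated at $1$, is a constant multiple of $g$. Stability requires this value to be positive, so it cannot hold for both signs of $g$.

We close the formulation by relating it to earlier work. Shugart and Altschuler [8] showed that unequal and sometimes negative gains make relaxation converge on convex–concave saddle problems. Periodic decentralized gains are used in [9] for known plants, and time-varying diagonal gains in [10] under an H-matrix condition. Linear periodic controllers for compact sets of plants are constructed in [11], using centralized estimation. Stochastic approximation can avoid the Hurwitz condition by estimating the whole Jacobian centrally [12, 13]. On the negative side, several results rule out universal stationary adjustment rules with limited information, both for markets [14] and for games [15, 16]. To our knowledge, no earlier iteration with the information pattern (2) converges globally on either of the two classes, or attains the centralized accuracy without structural assumptions.

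## 2. RESULTS: GLOBAL CONVERGENCE AND OPTIMAL ACCURACY WITHOUT DESIGN

We prove three theorems. The first gives one periodic memoryless iteration for any compact class of nonsingular matrices. The second uses it to obtain global convergence for nonlinear systems. The third treats noise, where memory turns out to be necessary.

### 2.1. Preliminaries

Fix $n$ and $L\ge1$. Let $\mathcal K=\mathcal K(n,L)$ be the compact class of real square matrices $G$ that are indexed by a nonempty set $\mathcal I(G)\subseteq\{1,\dots,n\}$ and satisfy $\|G\|,\|G^{-1}\|\le L$. We write $E_{ij}$ for the matrix units and $G_S$ for a principal submatrix. Any entry, matrix unit or minor involving an index outside $\mathcal I(G)$ is taken to be zero. We set

$$X_j=E_{jj}G,$$

and call a nonempty product of the $X_j$ a **word**.

The **components** of $G$ are the irreducible diagonal blocks of its block triangular form, with $1\times1$ blocks counted as irreducible. They again belong to $\mathcal K$. A walk $i,i_1,\dots,i_l,j$ has weight $a=g_{ii_1}\cdots g_{i_lj}$, and a walk of length zero at an index in $\mathcal I(G)$ has weight $1$. A **walk matrix** is a fixed linear combination of functions $G\mapsto aE_{ij}$, where $a$ is the weight of a walk from $i$ to $j$.

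The walk matrices form the algebra generated by $G$ and the $E_{jj}$. Hence a walk matrix $Z(G)$ has the same block triangular form as $G$, and its diagonal block at a component $H$ is $Z(H)$. The following lemma uses this fact to build a contraction one stratum at a time.

**Lemma 1**
Let $\mathcal K=\mathcal K_1\supseteq\dots\supseteq\mathcal K_{N+1}=\emptyset$ be compact classes, each containing the components of its members. Let $\mathcal P$ be a set of walk matrices that contains $I$ and is closed under multiplication. Suppose that for each $\ell\le N$ there is a walk matrix $\Gamma_\ell$ such that

(i) for every $t\ge0$, $e^{-t\Gamma_\ell}$ is a uniform limit on $\mathcal K_\ell$ of members of $\mathcal P$; and

(ii) for every irreducible $H\in\mathcal K_\ell$, the matrix $\Gamma_\ell(H)$ is diagonal and nonnegative, and it is nonsingular unless $H\in\mathcal K_{\ell+1}$.

Then some $M\in\mathcal P$ satisfies $\|M\|\le1/2$ on $\mathcal K$.

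*Proof*
We use downward induction on $\ell$, starting from the empty class. Suppose that $M\in\mathcal P$ has $\|M\|\le1/2$ on $\mathcal K_{\ell+1}$. We claim that, for some $t$, the spectral radius of $e^{-t\Gamma_\ell}M$ is at most $3/4$ throughout $\mathcal K_\ell$.

Otherwise, there are $t\to\infty$ and $G_t\in\mathcal K_\ell$ at which it exceeds $3/4$. Replacing $G_t$ by a component, we may take it to be irreducible. Along a subsequence, $G_t\to G\in\mathcal K_\ell$ and $e^{-t\Gamma_\ell(G_t)}\to\Delta$, a diagonal matrix with entries in $[0,1]$. The spectral radius of $\Delta M(G)$ is then at least $3/4$.

Let $H$ be a component of $G$. If $H\in\mathcal K_{\ell+1}$, the corresponding diagonal block of $\Delta M(G)$ has norm at most $1/2$. If not, the diagonal entries of $\Gamma_\ell(G)$ on that block are positive, so $\Delta$ vanishes there. Since $\Delta M(G)$ is block triangular, we have a contradiction.

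By the claim and compactness, some power of $e^{-t\Gamma_\ell}M$ has norm at most $1/4$ on $\mathcal K_\ell$. By (i), it is uniformly within $1/4$ of a member of $\mathcal P$. □

**Lemma 2**
Every walk matrix is a uniform limit on $\mathcal K$ of linear combinations of words.

*Proof*
Let $\mathcal P$ consist of the matrices $I-\Pi G$, with $\Pi$ a walk matrix. For a nonempty set $S$, let $\sigma_S$ be the sum of the squared weights of the closed walks of length at most $n^2$ whose vertex set is $S$. Then $\sigma_S>0$ exactly when $S\subseteq\mathcal I(G)$ and $G_S$ is irreducible. List the nonempty sets as $S_1,\dots,S_N$ in order of nonincreasing size, and let $\mathcal K_\ell$ be the class on which $\sigma_{S_1},\dots,\sigma_{S_{\ell-1}}$ vanish. For $S=S_\ell$, put

$$\Gamma_\ell=\sigma_S\det(G_S)\operatorname{adj}(G_S)\,G,$$

with the adjugate padded by zeros.

Each monomial in entry $(i,j)$ of $\det(G_S)\operatorname{adj}(G_S)$ is the weight of a path from $i$ to $j$ in $S$, multiplied by weights of cycles in $S$. Each closed walk in $\sigma_S$ visits all of $S$, so these pieces can be spliced into a single walk. Thus $\Gamma_\ell$ is a walk matrix times $G$, and the exponential series gives condition (i) of Lemma 1.

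Let $H\in\mathcal K_\ell$ be irreducible. If $\sigma_S(H)=0$, then $\Gamma_\ell(H)=0$ and $H\in\mathcal K_{\ell+1}$. Otherwise, the ordering forces $\mathcal I(H)=S$, and $\Gamma_\ell(H)=\sigma_S(H)\det(H)^2I$. This gives condition (ii).

We obtain $M\in\mathcal P$ with $\|M\|\le1/2$. For any walk matrix $Z$, we then have $Z(I-M^k)\to Z$ uniformly. Each $Z(I-M^k)$ is a walk matrix times $G$, and hence a linear combination of words. □

### 2.2. One periodic iteration for a compact class of matrices

Without storage or noise, the error in a linear system is multiplied at each step by $I+DG=I+\sum_jd_jX_j$. We call a finite product of such factors, with gains independent of $G$, a **transition matrix**. Our aim is to apply Lemma 1 to the transition matrices.

Fix a compact $\mathcal K'\subseteq\mathcal K$, and work in the Banach algebra of continuous matrix functions on $\mathcal K'$. Let $\mathcal S$ be the closure of the set of transition matrices, and define

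$$\mathcal W=\{Z: e^{tZ}\in\mathcal S\text{ for all }t\ge0\},\qquad \mathcal E=\mathcal W\cap(-\mathcal W).$$

The Lie product formula shows that $\mathcal W$ is a closed convex cone. If $N\in\mathcal E$ and $Z\in\mathcal W$, then $e^{tN}Ze^{-tN}\in\mathcal W$ for all real $t$. Differentiating with $Z\in\mathcal E$ shows that $\mathcal E$ is a closed Lie algebra.

We call $P$ a **pivot** if it has rank at most one everywhere and $I+tP\in\mathcal S$ for all real $t$. Each $X_j$ is a pivot. Write $w=\operatorname{tr}P$, so that $P^2=wP$. Taking high powers of $I+tP$ and of $(I+tP)(I-tP)$, with $t$ small, gives

$$P\in\mathcal E,\qquad -wP\in\mathcal W. \tag{4}$$

Where $w\ne0$, define the projections $p=P/w$ and $q=I-p$. A **cutoff** is a function $\chi(w)$, with $\chi$ continuous on $\mathbb R$ and zero near the origin. Expressions that contain a cutoff are extended by zero to the set where $w=0$.

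**Lemma 3**
If $P$ is a pivot, $Z\in\mathcal E$ and $\chi$ is a cutoff, then $\chi pZq$, $\chi qZp$ and $w[P,Z]$ belong to $\mathcal E$.

*Proof*
Put $Z_+=pZq$ and $Z_-=qZp$. The operator $\operatorname{ad}_P=[P,\cdot\,]$ satisfies $\operatorname{ad}_P^3=w^2\operatorname{ad}_P$. By the Weierstrass theorem, $\mathcal E$ therefore contains the products of

$$\operatorname{ad}_PZ=w(Z_+-Z_-)\quad\text{and}\quad\operatorname{ad}_P^2Z=w^2(Z_++Z_-)$$

with any continuous even function of $w$. In particular, for every even cutoff $\chi$,

$$N^\pm=\tfrac12\chi\,\big(Z_++Z_-\pm\operatorname{sgn}(w)(Z_+-Z_-)\big)\in\mathcal E.$$

At each point, $N=N^\pm$ is a multiple of $Z_+$ or of $Z_-$. Hence $N^2=NPN=0$ and $[P,N]=\pm|w|N$. By (4),

$$e^{tN}(-wP)e^{-tN}=-wP\pm t\,w|w|N\in\mathcal W$$

for all real $t$. Dividing by $|t|$ and letting $t$ tend to $+\infty$ and to $-\infty$, we find that $w|w|N\in\mathcal E$. Replacing $\chi$ by $\chi/w^2$ gives $\operatorname{sgn}(w)N^\pm\in\mathcal E$.

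The restrictions of $N^\pm$ to $\{w>0\}$ and to $\{w<0\}$ thus belong to $\mathcal E$ separately. Sums of such restrictions give $\chi Z_\pm$ for an arbitrary cutoff. Finally, $w[P,Z]$ is a uniform limit of functions $\theta(w)w^2(Z_+-Z_-)$, where $\theta$ is a cutoff with values in $[0,1]$ that equals $1$ outside a shrinking neighborhood of the origin. □

The next lemma is the main step. It removes the requirement that $Z$ belong to $\mathcal E$.

**Lemma 4**
If $P$ is a pivot, $Y$ is a walk matrix and $\chi$ is a cutoff, then $\chi pYq$ and $\chi qYp$ belong to $\mathcal E$.

*Proof*
Let $V_+$ be the space of $N\in\mathcal E$ that vanish near $\{w=0\}$ and satisfy $N=pNq$ elsewhere. Define $V_-$ in the same way, with $p$ and $q$ exchanged. Let $\mathcal B$ be the set of continuous matrix functions $A$ on $\{w\ne0\}$ such that $V_+A\subseteq V_+$ and $AV_-\subseteq V_-$. We identify scalars with multiples of $I$.

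The set $\mathcal B$ is a unital algebra that is closed under locally uniform limits. Since the real cube root is a locally uniform limit of polynomials, a real scalar function lies in $\mathcal B$ whenever its cube does. Write $\phi(Z)=\operatorname{tr}(pZ)$, so that $pZp=\phi(Z)p$.

*Step 1.* Suppose that $[Z,\mathcal E]\subseteq\mathcal E$. For $N\in V_+$ and $M\in V_-$,

$$p[N,Z]q=N\big(qZq-\phi(Z)\big),\qquad q[Z,M]p=\big(qZq-\phi(Z)\big)M.$$

Lemma 3, with a cutoff equal to $1$ on the supports of $N$ and $M$, shows that $qZq-\phi(Z)\in\mathcal B$. Applying Lemma 3 to $[P,Z]$ also gives $\chi pZq\in V_+$ and $\chi qZp\in V_-$.

*Step 2.* We show that $\gamma=\operatorname{tr}(NM)$ and $MN$ belong to $\mathcal B$ whenever $N\in V_+$ and $M\in V_-$. Since $NM=\gamma p$, Step 1 with $Z=[M,N]$ gives $\Lambda=MN+\gamma\in\mathcal B$. Because $N\Lambda=2\gamma N$, both $\gamma N$ and $\gamma^2N$ lie in $V_+$. Using them in place of $N$ gives $\gamma\Lambda,\gamma^2\Lambda\in\mathcal B$. From $(MN)^2=\gamma MN$ we obtain

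$$2\gamma^3=3\gamma^2\Lambda-(\gamma\Lambda)\Lambda\in\mathcal B.$$

Hence $\gamma\in\mathcal B$, and so $MN\in\mathcal B$.

*Step 3.* Fix $j$, and put $g=g_{jj}$, $\tau=\phi(X_j)$ and $Q=qX_jq$. We show that $\tau,Q\in\mathcal B$. Since $X_j$ has rank at most one, we have $X_jpX_j=\tau X_j$ and $X_jqX_j=(g-\tau)X_j$. In particular, $Q^2=(g-\tau)Q$.

Step 1 applies to $Z=X_j$. It also applies to $Z=gX_j$, by Lemma 3 for the pivot $X_j$. Thus $A=Q-\tau$ and $gA$ belong to $\mathcal B$. Next, apply Step 2 to $M=\chi qX_jp$ and to $N=\chi pX_jq$ or $N=\chi g\,pX_jq$. Letting $\chi\to1$ locally uniformly on $\{w\ne0\}$ gives

$$g\tau-\tau^2,\quad\tau Q,\quad g\tau Q\ \in\mathcal B.$$

Direct computation now yields

$$\begin{aligned}2\tau^2&=A^2-gA+3\tau Q-(g\tau-\tau^2),\\ 2\tau^2Q&=g\tau Q-(\tau Q)A,\\ \tau^3&=\tau^2Q-\tau^2A.\end{aligned}$$

The left sides therefore belong to $\mathcal B$, in turn. It follows that $\tau\in\mathcal B$ and $Q=A+\tau\in\mathcal B$.

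*Step 4.* We prove by induction on the length of a word $Y$ that $\phi(Y)\in\mathcal B$, $\chi pYq\in V_+$ and $\chi qYp\in V_-$ for every cutoff $\chi$. Steps 1 and 3 cover length one. The inductive step follows from Steps 2 and 3 and the identities

$$\begin{aligned}pYX_jq&=(pYq)(qX_jq)+\phi(Y)\,pX_jq,\\ qX_jYp&=(qX_jq)(qYp)+\phi(Y)\,qX_jp,\\ \phi(YX_j)&=\phi(Y)\phi(X_j)+\operatorname{tr}\big((pYq)(qX_jp)\big).\end{aligned}$$

Since $\mathcal E$ is a closed subspace, Lemma 2 extends the conclusion to all walk matrices. □

**Lemma 5**
Let $P=E_{ii}P$ be a pivot that is a walk matrix. Then there is a nonnegative diagonal walk matrix $\Gamma$ with $-\Gamma\in\mathcal W$ that is nonsingular at every irreducible $H\in\mathcal K'$ with $w(H)\ne0$.

*Proof*
Only row $i$ of $p$ is nonzero, and its diagonal entry is $1$. Hence $pE_{ij}=E_{ij}$ for all $j$, and $pE_{ii}q=E_{ii}-p$. Apply Lemma 4 to $Y=E_{ii}$ with the cutoffs $\theta(w)w^2$, where $\theta$ is as in the proof of Lemma 3. In the limit, $w^2E_{ii}-wP\in\mathcal E$. By (4), $-w^2E_{ii}\in\mathcal W$.

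For $j\ne i$, let $a$ and $b$ be weights of walks from $i$ to $j$ and from $j$ to $i$. By Lemma 4, $\mathcal E$ contains $N=\chi p(aE_{ij})q=\chi aE_{ij}$ and $M=\chi q(bE_{ji})p$. Their bracket is

$$[N,M]=\chi^2ab\,(p-qE_{jj})=\chi^2ab\,(E_{ii}-E_{jj})-\chi^2p\big(ab(E_{ii}-E_{jj})\big)q.$$

The last term is in $\mathcal E$, again by Lemma 4. Letting $\chi\to w$ uniformly gives $w^2ab(E_{ii}-E_{jj})\in\mathcal E$.

Let $s_j$ be the sum of $(ab)^2=(aba)b$ over all such pairs of walks of length less than $n$. Choose $\epsilon>0$ with $\epsilon\sum_js_j\le1/2$ on $\mathcal K$. Then

$$\Gamma=w^2\Big(E_{ii}+\epsilon\sum_{j\ne i}s_j(E_{jj}-E_{ii})\Big)$$

is diagonal and nonnegative, and $-\Gamma\in\mathcal W$. It is a walk matrix because $w=P_{ii}$ is a linear combination of weights of closed walks at $i$. If $H$ is irreducible and $w(H)\ne0$, then $i\in\mathcal I(H)$ and $s_j(H)>0$ for every other index $j$ of $H$. □

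We can now prove the first result.

**Theorem 1**
For every $n$ and $L\ge1$, there are real diagonal matrices $D_0,\dots,D_{T-1}$ such that

$$\|(I+D_{T-1}G)\cdots(I+D_0G)\|\le\tfrac12\qquad\text{for all }G\in\mathcal K(n,L),$$

where each $D_k$ is restricted to $\mathcal I(G)$.

*Proof*
List the nonempty subsets of $\{1,\dots,n\}$ as $S_1,\dots,S_N$, now in order of nondecreasing size. Let $\mathcal K_\ell$ be the class on which $\det G_{S_1},\dots,\det G_{S_{\ell-1}}$ vanish. These classes are compact and contain the components of their members. Also $\mathcal K_{N+1}=\emptyset$, because every $G\in\mathcal K$ is nonsingular.

Fix $S=S_\ell$ and work on $\mathcal K'=\mathcal K_\ell$, where the minors of all nonempty proper subsets of $S$ vanish. For $A\subsetneq S$, put $U_A=I+\sum_{j\in A}X_j$. Expansion in principal minors gives $\det U_A=1$.

Suppose that $U_A^{-1}$ agrees on $\mathcal K_\ell$ with a transition matrix $R_A$, as it does for $A=\emptyset$. For $i\in S\setminus A$, let $P=X_iR_A$. Then

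$$I+tP=(U_A+tX_i)R_A,$$

so $P$ is a pivot. Taking determinants gives $\operatorname{tr}P=\det G_{A\cup\{i\}}$. If $A\cup\{i\}\ne S$, this trace vanishes. In that case $P^2=0$, and $U_{A\cup\{i\}}^{-1}=R_A(I-P)$ again agrees with a transition matrix.

Adding one index at a time, we arrive at a pivot $P=X_iR_A$ with $w=\det G_S$. Lemma 5 supplies a matrix $\Gamma_\ell$ that satisfies both conditions of Lemma 1, with $\mathcal P$ the set of transition matrices. Lemma 1 completes the proof. □

*Remark*
The cone $\mathcal W$ is an instance of the Lie saturation method of Jurdjevic and Kupka [17]. Combining brackets with polynomial approximation is a basic device of ensemble control [18], and the pairing of opposite steps behind (4) is central to [8]. The new ingredients are the passage from rank-one updates to all walk matrices in Lemma 4 and the induction over principal minors. The uniformity that they provide is essential below, because the Jacobian of a nonlinear system can pass through reducible matrices and matrices with vanishing minors.

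### 2.3. Global convergence for nonlinear systems

For each integer $m\ge1$, repeat the gains of Theorem 1 until their transition matrix has norm at most $1/(4m^2)$ on $\mathcal K(m,m)$. Extend them to a periodic sequence $D^{(m)}_j$, $j\ge0$, giving zero gain to labels above $m$. We study the recursion

$$\begin{aligned}\mathbf x_{j+1}&=\mathbf x_j+D_j^{(m)}\big(f(\mathbf x_j)+\boldsymbol\zeta_j-\mathbf c_j\big),\\ \mathbf c_{j+1}&=\mathbf c_j-\varepsilon\big(f(\mathbf x_j)+\boldsymbol\zeta_j\big),\end{aligned}\tag{5}$$

with disturbances $\boldsymbol\zeta_j$, and with clipping for type II. In the **plain mode**, $\varepsilon=0$ and $\mathbf c_j\equiv0$. In the **tracking mode**, $\varepsilon=\varepsilon_m$ and $\mathbf c_0=f(\mathbf x_0)+\boldsymbol\zeta_{-1}$. The tracking mode is a continuation method [6]: the statuses follow the solution of $f(\mathbf x)=\mathbf c$ while $\mathbf c$ decays slowly.

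**Lemma 6**
There are constants $C_m$ and $\varepsilon_m,\delta_m,\lambda_m\in(0,1)$, depending only on $m$, such that the following holds for each system of type I or II and all sufficiently large $m$. If $\|\boldsymbol\zeta_j\|\le\nu\le\delta_m$ for all $j$, and $\mathbf x^*$ is a solution with $\|\mathbf x_0-\mathbf x^*\|\le\delta_m$, then in either mode

$$\|\mathbf x_j-\mathbf x^*\|+\|\mathbf c_j\|\le C_m\big(\lambda_m^j\|\mathbf x_0-\mathbf x^*\|+\nu\big). \tag{6}$$

The restriction on $\mathbf x_0$ is unnecessary for linear systems, and for type I systems in the tracking mode.

*Proof*
For type I, take $m$ so large that it bounds $n$, $\|f'\|$, $\|(f')^{-1}\|$ and $(1+\|f\|)\|f''\|$. Both $f$ and $f^{-1}$ are then $m$-Lipschitz. All constants below depend only on $m$, and $T$ denotes the period of the gains.

Put $\mathbf h_j=f(\mathbf x_j)-\mathbf c_j$ and $s=\|\mathbf h_0\|+\varepsilon\|\mathbf c_0\|+\nu$. From (5),

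$$\begin{aligned}\mathbf c_{j+1}&=(1-\varepsilon)\mathbf c_j-\varepsilon(\mathbf h_j+\boldsymbol\zeta_j),\\ \mathbf h_{j+1}&=\mathbf h_j+f(\mathbf x_{j+1})-f(\mathbf x_j)+\varepsilon(\mathbf c_j+\mathbf h_j+\boldsymbol\zeta_j).\end{aligned}$$

Hence $\mathbf h_j$ and $\mathbf x_j-\mathbf x_0$ are $O(s)$ for $j\le T$. Suppose, for a small $\eta$, that $\varepsilon,\nu\le\eta$ and

$$\|\mathbf h_0\|\le\eta(1+\|\mathbf c_0\|). \tag{7}$$

Then $s\le2\eta(1+\|\mathbf c_0\|)$. On the ball of radius $O(s)$ about $\mathbf x_0$, we have $1+\|f\|\ge(1+\|\mathbf c_0\|)/2$. The bound on $f''$ shows that $f'$ differs there from $J=f'(\mathbf x_0)$ by $O(\eta)$. Consequently,

$$\mathbf h_{j+1}=(I+JD_j^{(m)})\mathbf h_j+O(\eta s+\varepsilon\|\mathbf c_0\|+\nu).$$

The product of the matrices $I+JD_j^{(m)}$ over a period is the transition matrix at $J$, conjugated by $J$. Its norm is at most $1/4$. Fixing $\eta$ sufficiently small, we obtain a constant $C$ such that

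$$\|\mathbf h_T\|\le\tfrac12\|\mathbf h_0\|+C(\varepsilon\|\mathbf c_0\|+\nu),\qquad \|\mathbf c_T-(1-\varepsilon)^T\mathbf c_0\|\le C\varepsilon s. \tag{8}$$

For sufficiently small $\varepsilon$ and $\nu$, these inequalities give

$$\|\mathbf h_T\|\le\tfrac34\eta(1+\|\mathbf c_0\|)\le\eta(1+\|\mathbf c_T\|).$$

Thus (7) persists, and (8) holds in every period.

In the plain mode, (7) holds when $\|\mathbf x_0-\mathbf x^*\|\le\eta/m$, and it is not needed when $f'$ is constant. The first inequality of (8) then gives (6). In the tracking mode, (7) holds for every $\mathbf x_0$, since $\|\mathbf h_0\|\le\nu$. For a sufficiently small $\varepsilon=\varepsilon_m$, (8) shows that $V=\|\mathbf c\|+4C\varepsilon\|\mathbf h\|$ satisfies $V_T\le(1-\varepsilon/2)V_0+O(\nu)$. This again gives (6).

A type II system has finitely many solutions, all interior. Near each one, $f$ agrees with a type I map, obtained by multiplying the nonlinear part of its first-order Taylor expansion by a smooth bump function of small support. Decrease $\delta_m$ so that $2C_m\delta_m\le1/m$. For large $m$, the trajectory for the modified map then stays inside the box and in the region where the two maps agree. Hence (6) holds for $f$. □

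For type II, we also need a way to reach the neighborhood of a solution. Let $W_1,W_2,\dots$ enumerate the finite strings of rational diagonal gains in which only finitely many labels have nonzero gain. Choose $N_m$ so that $C_\mu\lambda_\mu^{N_m}\le\delta_m/2$ for all $\mu\le m$. For $\alpha,\mu\le m$, the **search string** $(\alpha,\mu)$ of level $m$ consists of $W_\alpha$, padded with zero gains to a length that depends only on $m$, followed by $D_0^{(\mu)},\dots,D^{(\mu)}_{N_m-1}$.

**Lemma 7**
For a type II system and all sufficiently large $m$, every $\mathbf x\in\mathcal X$ is brought within $\delta_m/2$ of a solution by some search string of level $m$, under the clipped memoryless iteration without disturbances.

*Proof*
Among the points reachable from $\mathbf x$ by finite strings of real gains, choose $\mathbf x'$ so that $S=\{i:f_i(\mathbf x')\ne0\}$ has the largest cardinality. If $S$ is empty, $\mathbf x'$ is a solution. Otherwise, one more step reaches any point of the slice of $\mathcal X$ on which the coordinates outside $S$ agree with those of $\mathbf x'$.

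For small $\tau>0$, the Poincaré–Miranda theorem gives a point of this slice at which $f_i=\tau$ for all $i\in S$. By maximality, the other components of $f$ vanish there. A limit point as $\tau\to0$ is a solution in the slice. Thus a solution is always reachable.

Fix a level $\mu$ at which Lemma 6 applies. By continuity, some $W_\alpha$ brings a neighborhood of $\mathbf x$ within $\delta_\mu$ of a solution. Finitely many such neighborhoods cover $\mathcal X$. Once $m$ exceeds $\mu$ and all the corresponding $\alpha$, the conclusion follows from (6) and the choice of $N_m$. □

We now assemble the algorithm. The gains in the search strings of level $m$ are bounded, and clipping is nonexpansive. Hence there is a constant $A_m$, at least the length of these strings, with the following property. If $f$ is $m$-Lipschitz, a run with disturbances at most $\nu$ stays within $A_m(e+\nu)$ of an undisturbed run that has the same gains and starts at distance $e$. This holds even if different processors follow different strings. Put

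$$K_m=\max\{m^{2m},\,A_m,\,C_m,\,1/\delta_m,\,1/\varepsilon_m,\,1/(1-\lambda_m)\}.$$

Time is divided into **epochs** $t=1,2,\dots$. Epoch $t$ has $2^t$ **rounds**, each of $B_t$ time steps. During a round, the processors hold their statuses and average their residuals, and at its end they update using that average. Let $m=m(t)$ be the largest integer with $K_m\le t$; if there is none, the epoch is idle. Then $m(t)\to\infty$. Each epoch has three stages.

(a) Each processor draws a pair $(\alpha,\mu)$ uniformly from $\{1,\dots,m\}^2$ and applies its own gains from that search string, one per round.

(b) One round is spent measuring $\mathbf c_0$. In the plain mode, this round is idle.

(c) The remaining rounds, of which there are at least $2^t-t-1$, carry out (5).

This algorithm has the form (2) and is design-free. It uses one storage variable for $c_i$ in the tracking mode, and one for the average when $B_t>1$. The disturbance in a round is the average noise in that round. Stage (a) follows the principle of random search with eventual capture used in regret testing [19, 20].

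**Lemma 8**
Suppose that, almost surely, all disturbances in epoch $t$ have norm at most $\nu_t=2^{-6t/5}$ for all large $t$. Let the system be linear or of type II, in either mode, or of type I, in the tracking mode. Then, almost surely, there is a solution $\mathbf x^*$ such that $\|\mathbf x-\mathbf x^*\|=O(t^3\nu_t)$ throughout epoch $t$, and $\|\mathbf c\|=O(t^3\nu_t)$ throughout its stage (c).

*Proof*
We consider only large $t$. For a solution $\mathbf x^*$, let $e_t$ be the distance to $\mathbf x^*$ at the start of epoch $t$. An undisturbed run from $\mathbf x^*$ does not move, so the distance is at most $t(e_t+\nu_t)$ during stages (a) and (b). If (6) applies in stage (c), then its left side is at most $t^2(e_t+\nu_t)+t\nu_t$ throughout that stage, and

$$e_{t+1}\le t^2(1-1/t)^{2^t-t-1}(e_t+\nu_t)+t\nu_t\le\tfrac18e_t+2t\nu_t.$$

If this holds for all large $t$, then $e_t=O(t\nu_t)$ and the lemma follows. For linear and type I systems, (6) applies for all large $t$, whatever the draws.

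For type II, Lemma 7 provides a pair $(\alpha,\mu)$ that suits the state at the start of epoch $t$. Given the past, all processors draw that pair with probability $m^{-2n}\ge1/t$. Events whose successive conditional probabilities have a divergent sum occur infinitely often almost surely, by Lévy's extension of the Borel–Cantelli lemma [21]. Hence there are arbitrarily late epochs in which stage (a) ends within $\delta_m/2+t\nu_t\le\delta_m$ of some solution $\mathbf x^*$.

In such an epoch, (6) applies and gives $e_{t+1}\le2t\nu_t$. Whatever the next draws are, the next stage (a) ends within

$$(t+1)(2t\nu_t+\nu_{t+1})\le1/(t+1)\le\delta_{m(t+1)}$$

of the same solution. By induction, (6) applies in all later epochs. □

**Theorem 2**
Suppose that the residuals are exact.

(i) One design-free iteration without storage converges to a solution almost surely, from every initial status, for every linear system and every type II system, of any dimension.

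(ii) One design-free iteration with a single storage variable does so for every system of type I or II.

For linear and type I systems, convergence holds for every outcome of the draws.

*Proof*
Take $B_t=1$ and apply Lemma 8, using the plain mode for (i) and the tracking mode for (ii). The randomness of the draws was used only for type II. □

Theorem 2 does not conflict with the impossibility results [14–16], which concern stationary rules. It shows that a clock can replace knowledge of the other processors' equations, even when the Jacobian is indefinite, changes along the path, or, for type II, is singular away from the solutions.

### 2.4. Optimal accuracy using the memoried iteration

With noisy residuals, memory has two uses. Storing an average permits convergence. Storing $\mathbf c$ forces the sum of all past residuals to remain small, and this gives optimal accuracy. Write $\bar{\mathbf x}[k]=k^{-1}\sum_{l<k}\mathbf x[l]$ for the running average, which is an output and is not fed back.

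**Theorem 3**
(i) No design-free iteration without storage converges almost surely for both scalar systems $f(x)=\pm x$, if $x[0]\ne0$ and the noise is i.i.d. Gaussian with mean zero and positive variance, independent of the draws.

(ii) One design-free iteration with a single storage variable converges to a solution almost surely, from every initial status, for every linear or type II system and all noise satisfying (3).

(iii) One design-free iteration with two storage variables does so for every system of type I or II. Moreover, if $\mathbf x^*$ is the limit and $J=f'(\mathbf x^*)$, then almost surely

$$\bar{\mathbf x}[k]-\mathbf x^*=-J^{-1}\,\frac1k\sum_{l<k}\boldsymbol\xi[l]+O\big(k^{-11/20}\log^4k\big). \tag{9}$$

In particular, if the solution is unique and the noise is i.i.d. with covariance $\Sigma$, then $\sqrt k\,(\bar{\mathbf x}[k]-\mathbf x^*)$ converges in distribution to $\mathcal N(0,J^{-1}\Sigma J^{-T})$.

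*Proof*
For (i), condition on the gains. Let $v_\pm[k]$ be the second moments of $x[k]$ for the two systems, and let $\sigma^2$ be the noise variance. With $d=d[k]$, we have $v_\pm[k+1]=(1\pm d)^2v_\pm[k]+d^2\sigma^2$. By the Cauchy–Schwarz inequality, $u=\sqrt{v_+v_-}$ satisfies

$$u[k+1]\ge|1-d^2|\,u[k]+d^2\sigma^2\ge\min\{u[k],\sigma^2\}.$$

The two second moments therefore cannot both tend to zero. For Gaussian variables, convergence to zero in probability forces the second moments to tend to zero. This proves (i).

For (ii) and (iii), take $B_t=8^t$. The Burkholder and Doob inequalities [21] and (3) show that the largest norm of a partial sum of $B$ consecutive noise terms has fourth moment $O(B^2)$. The probability that a partial sum within some round of epoch $t$ exceeds $B_t\nu_t$ is thus

$$O\big(2^tB_t^{-2}\nu_t^{-4}\big)=O(2^{-t/5}).$$

Almost surely, this happens in only finitely many epochs. Lemma 8 now gives (ii), in the plain mode, and the convergence in (iii), in the tracking mode.

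To prove (9), we sum the measured residuals over an initial part of a late epoch $t$. By Lemma 8, any one round, or initial part of a round, contributes $O(B_tt^3\nu_t)$. Stages (a) and (b) have at most $t+1$ rounds. In stage (c), the second equation of (5) telescopes, so the first $j$ complete rounds contribute exactly

$$B_t(\mathbf c_0-\mathbf c_j)/\varepsilon_m=O(B_tt^4\nu_t).$$

Since $B_t\nu_t=2^{9t/5}$, summing over epochs gives, for $k$ in epoch $t$,

$$\sum_{l<k}\mathbf r[l]=O(t^42^{9t/5}).$$

Epoch $t$ has $16^t$ steps, so Lemma 8 also gives $\sum_{l<k}\|\mathbf x[l]-\mathbf x^*\|^2=O(t^62^{8t/5})$. Finally,

$$\mathbf r[l]=J(\mathbf x[l]-\mathbf x^*)+\boldsymbol\xi[l]+O(\|\mathbf x[l]-\mathbf x^*\|^2).$$

Summing this relation and using $k\ge16^{t-1}$ proves (9). The last assertion follows from the central limit theorem. □

The covariance in Theorem 3 is the centralized optimum. Suppose that $f(\mathbf x)=J(\mathbf x-\mathbf x^*)$, that the noise is i.i.d. Gaussian with nonsingular covariance $\Sigma$, and that an observer knows $J$ and sees all statuses and residuals. Its data are equivalent to the independent samples $-J\mathbf x^*+\boldsymbol\xi[l]$. The Cramér–Rao bound for $\mathbf x^*$ is then $J^{-1}\Sigma J^{-T}/k$, and the error of the maximum likelihood estimator is exactly the leading term of (9). The same covariance is obtained in [5] under a Hurwitz condition, and in [13] by estimating $J$. Here no processor estimates any entry of $J$.

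### Examples

Two small examples illustrate the mechanism behind Theorem 1 and its cost.

### 2.5. Example 1: a network with zero diagonal

Let $G=\begin{bmatrix}0&a\\ b&0\end{bmatrix}$. No stationary memoryless iteration converges, because $I+DG$ has trace $2$. Updating one processor at a time also fails, because every such step has determinant $1$. With $\Delta=\operatorname{diag}(1,-1)$, however,

$$(I+G)(I-G)(I+\Delta G)(I-\Delta G)=\big(1-(ab)^2\big)I.$$

These four steps contract whenever $0<|ab|<\sqrt2$, whatever the signs of $a$ and $b$.

### 2.6. Example 2: the period on a directed cycle

Let $G$ be $\beta$ times the cyclic permutation matrix of order $n$, with $1/2\le\beta\le1$, so that $G\in\mathcal K(n,2)$. Every closed walk goes around the cycle a whole number of times. A diagonal entry of a $T$-step transition matrix is therefore $\pi(\beta^n)$, where $\pi$ is a polynomial with $\pi(0)=1$ and degree at most $T/n$. Chebyshev's extremal bound gives

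$$\max_{[2^{-n},1]}|\pi|\ge\left(\frac{1-2^{-n/2}}{1+2^{-n/2}}\right)^{T/n}.$$

Halving the error on this class thus requires $T$ of order at least $n2^{n/2}$. The period in Theorem 1 cannot be polynomial in $n$.

## 3. CONCLUSIONS AND FUTURE WORK

We have constructed design-free distributed iterations that converge globally for systems of types I and II and attain the centralized asymptotic accuracy. Two conclusions stand out.

- The centralized design step in [1] can be replaced by a fixed time-varying weight sequence, with no loss in the class of solvable linear systems and no loss in first-order statistical accuracy.
- Memory has a precise role in this setting. For linear systems, none is needed with exact residuals, whereas one storage variable is necessary and sufficient with noisy residuals. Two suffice for optimal accuracy of the running average.

Several questions remain.

- The proof of Theorem 1 uses compactness and gives no explicit period. Example 2 shows that the worst case is exponential, and the search stage for type II is exhaustive. It would be useful to identify classes of networks that admit short schedules.
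- We do not know whether one storage variable suffices for (9).
- We do not know whether a memoryless design-free iteration can converge globally for all type I systems with exact residuals.
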